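# Opinion Formation with Rational Agents: Bayesian Learning Is Accelerated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Friedkin–Johnsen (FJ) opinion formation game with random meetings, introduced by Fotakis, Kandiros, Kontonis and Skoulakis. We give the agents no update rule. They share an arbitrary prior over the network and the internal opinions, and in every round each one minimizes her expected cost given what she has seen.

Our main theorem is that such play converges at the rates of accelerated optimization. In every game with a $\mu$-strongly convex, $L$-smooth potential and feedback of variance $\sigma^2$, the expected potential gap decays like $e^{-\Omega(t\sqrt{\mu/L})}+\sigma^2/(\mu t)$. On undirected networks with self-confidence at least $\rho$ and $k$ meetings per round, rational agents therefore reach root-mean-square error $\varepsilon$ in $O(\rho^{-1/2}\log(1/\varepsilon)+1/(k\rho\varepsilon^2))$ rounds. The FJ dynamics, with full information, may need $\Omega(\rho^{-1}\log(1/\varepsilon))$. Agents who know their own weights converge exponentially with one meeting per round. In both settings no protocol has a better worst-case rate, even if the agents cooperate and exchange everything they know.

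For directed networks, we show that the worst-case maximum error of rational agents at round $t$ is $\Theta(\min\{1,\sqrt{\log n}/(\rho\sqrt t)\})$.

## 1 Introduction

Models of opinion formation follow two traditions. In the first, agents apply a rule of thumb such as repeated averaging, and convergence rates are well understood. In the second, they apply Bayes' rule. Each agent must then work out what the others have inferred, the dynamics rarely has a closed form, and much less is known about its speed.

The model of Friedkin and Johnsen [FJ90] belongs to the first tradition. An instance $I=(P,s,\alpha)$ on $n\ge2$ agents consists of a stochastic matrix $P$ with zero diagonal, internal opinions $s_i\in[0,1]$, and self-confidence coefficients $\alpha_i\in[\rho,1]$, where $\rho>0$. With $A_{ij}=(1-\alpha_i)p_{ij}$, the FJ dynamics iterates the map

$$B(x)_i=(Ax)_i+\alpha_is_i .$$

This is the best response in a game of quadratic disagreement costs [BKO11], and its fixed point $x^*$ is the Nash equilibrium. Each iteration shrinks the error by a factor $1-\rho$, and this is exact already for two agents.

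### 1.1 Motivation and our setting

Fotakis, Kandiros, Kontonis and Skoulakis [FKKS18] asked whether selfish agents with little information still reach $x^*$ quickly. In their game, agent $i$ meets one neighbor $W_i^t$ in round $t$, drawn from row $i$ of $P$. She hears that neighbor's opinion and pays

$$(1-\alpha_i)\big(x_i(t)-x_{W_i^t}(t)\big)^2+\alpha_i\big(x_i(t)-s_i\big)^2. \tag{1}$$

They proved that Follow the Leader has no regret and error $\widetilde O(t^{-\min(1/2,\rho)})$, a guarantee of roughly $\varepsilon^{-1/\rho}$ rounds for small $\rho$. They ruled out exponential convergence for rules that ignore $P$. They also gave a rule with error $e^{-\widetilde\Omega(\sqrt t)}$, for agents who know their weights and do not act selfishly. These results leave open whether selfishness is itself an obstacle.

**Question 1.** How fast do rational agents reach $x^*$ when nobody hands them an update rule? How much would they gain by cooperating?

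We use the standard model of myopic Bayesian play [Jor91, EMRJ14]. The instance is drawn from a common prior with $\alpha_i\ge\rho$ almost surely. Agent $i$'s knowledge at the start of round $t$ is a $\sigma$-algebra $\mathcal F_i^t$, increasing in $t$. It contains $s_i$, $\alpha_i$ and the opinions she has heard, and it may contain arbitrary *side information*. Let $\mathcal G^t$ be generated by $I$, all the $\mathcal F_i^t$, and all earlier meetings. Given $\mathcal G^t$, the meetings of round $t$ are independent and distributed according to $P$.

**Definition 1 (Bayesian dynamics).** In every round each agent minimizes the conditional expectation of her cost (1). That is,

$$x_i(t)=\mathbf E\big[B(x(t))_i\mid\mathcal F_i^t\big]\qquad\text{for all } i. \tag{2}$$

The right side is a $(1-\rho)$-contraction in the essential supremum norm. Hence (2) has a unique solution with values in $[0,1]$, the Bayes–Nash equilibrium of round $t$.

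### 1.2 Contribution

We show that Bayesian play attains the convergence rates of Nesterov's method, and of its optimal stochastic versions, in every smooth convex potential game. The bounds hold for every prior and at every round, and the rates do not depend on the number of players.

On undirected networks this answers Question 1 up to constant factors: in the worst case, cooperation gains nothing. With enough meetings, rational agents are quadratically faster than the FJ dynamics. If they know their weights and no weight is too small, they beat its worst-case rate with a single meeting per round. On directed networks we determine the worst-case error of Bayesian play up to a constant factor.

Our guarantees are in expectation or probability over the common prior. We do not treat forward-looking agents, and we make no claim about the cost of computing (2).

### 1.3 Related Work

Jordan [Jor91] and Kalai and Lehrer [KL93] proved that Bayesian learning leads to equilibrium. For finite games, Jordan [Jor92] obtained an exponential rate when priors are sufficiently uniform and the limit is a regular equilibrium. Rates are also known for Gaussian models [Viv93] and for agreement on a common estimate [Aar05, CGGR25], and [HST24] bounds the speed of learning a common state. The closest model to ours is that of Eksin et al. [EMRJ14], who compute Bayesian play in quadratic games with Gaussian signals and a known network. We know of no earlier accelerated rate for Bayesian play.

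In [HH22, LGMB24], acceleration in games comes from prescribing a momentum algorithm to the players. Computing $x^*$ from meetings is also a policy evaluation problem. When all $\alpha_i=\rho$ and $\varepsilon\le\rho$, temporal difference learning with steps tuned to $\rho$ solves it in $\widetilde O(1/(\rho\varepsilon^2))$ rounds [LCC+24].

Our proofs use several known ideas. Bayes–Nash equilibria of convex potential games minimize the expected potential [Rad62, Ui09]. Minimizing over the span of past gradients gives accelerated rates [NY83, DT20], and Lemma 1 can be seen as a Bayesian counterpart that allows constraints and noise. It also resembles the information ratio of [RV16]. The optimization rates we match are those of [Nes04, Lan12, GL13, LZ18]. We further use the SAGA estimator [DBL14], locality lower bounds in the style of [SBB+17], the calibration of Bayesian forecasts [Daw82, CGGR25], and the total variance bound of [AMK13]. Appendix B builds on contagion through higher-order beliefs [Rub89, GM20].

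## 2 Our Results and Techniques

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. The letters $c,C$ denote positive universal constants.

In Section 3 we work with general potential games.

**Definition 2.** Player $i$ chooses an action in a closed convex set $K_i\subseteq\mathbb R^{m_i}$. The potential $\Phi$ is a random function on $\prod_i\mathbb R^{m_i}$ that is $\mu$-strongly convex ($\mu\ge0$) and has an $L$-Lipschitz gradient. Let $x^*$ minimize it over $\prod_iK_i$. The $\mathcal F_i^t$ increase in $t$, and $\mathcal G^t$ contains $\Phi$, $x^*$ and all the $\mathcal F_i^t$. Put $g(t)=\nabla\Phi(x(t))$. *Bayesian play* means the following.

- Each $x_i(t)\in K_i$ is $\mathcal F_i^t$-measurable and is a best response: $\mathbf E[g_i(t)\mid\mathcal F_i^t]\cdot(u-x_i(t))\ge0$ for all $u\in K_i$.
- Each player then knows an $\mathcal F_i^{t+1}$-measurable estimate $\hat g_i(t)$ of her marginal cost, with $\mathbf E[\hat g(t)\mid\mathcal G^t]=g(t)$.

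We assume that $x^*$, $x(t)$ and $\hat g(t)$ are square integrable, and write $\sigma_t^2=\mathbf E|\hat g(t)-g(t)|^2$.

Examples include Cournot competition with linear demand and splittable routing with affine latencies.

**Theorem 1.** *Let $\delta_t=\mathbf E[\Phi(x(t))-\Phi(x^*)]$ and $R^2=\mathbf E|x(0)-x^*|^2$, and suppose that $\sigma_t\le\sigma$ for all $t$. For every prior and every $t\ge1$, Bayesian play satisfies*

$$\delta_t\le\frac{\delta_0+8LR^2}{t^2}+\frac{8\sigma R}{\sqrt t}.$$

*If $\mu>0$, then also*

$$\delta_t\le2\delta_0\exp\Big(-\frac t5\sqrt{\frac\mu L}\Big)+\frac{96\sigma^2}{\mu t}.$$

In Section 4 we return to opinions. An instance is *undirected* if the weights $w_{ij}=A_{ij}/\alpha_i$ are symmetric, which is the undirected game of [BKO11]. We allow $k$ independent meetings per agent and round. The value $k=\infty$ means that agent $i$ learns $\sum_jp_{ij}x_j(t)$.

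Agents are *graph aware* if each knows her own row of $P$ and sees whom she meets. In that case $p>0$ denotes a deterministic lower bound on the nonzero entries of $P$. Let $\mathrm{err}(t)=\frac1n\mathbf E|x(t)-x^*|^2$.

**Theorem 2.** *For every prior on undirected instances and every $t\ge1$, the Bayesian dynamics satisfies the following.*

*(a) With $k$ meetings per round,*
$$\mathrm{err}(t)\le e^{-\sqrt\rho\,t/8}+\frac{96}{k\rho t}.$$

*(b) With one meeting per round and graph aware agents,*
$$\mathrm{err}(t)\le\frac{C e^{-c\gamma t}}{1+\rho t},\qquad\text{where }\gamma=\min\{p,\sqrt{p\rho}\}.$$

The exponent $\gamma$ exceeds the FJ exponent $\rho$ whenever $p>\rho$.

In Section 5 we compare with cooperating agents. In a *protocol*, the agents know the prior and have no side information. At each meeting an agent learns everything her neighbor knew at the start of the round. She may express any randomized function of her knowledge.

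**Theorem 3.** *Let $\rho,p\le1/4$ and $t\ge1$. In each setting of Theorem 2 there is a prior on undirected instances under which every protocol satisfies, respectively,*

$$\text{(a)}\ \ \mathrm{err}(t)\ge c\Big(e^{-C\sqrt\rho\,t}+\frac1{1+k\rho t}\Big),\qquad\quad\text{(b)}\ \ \mathrm{err}(t)\ge\frac{c\,e^{-C\gamma t}}{1+\rho t}.$$

In Section 6 we treat the full model of [FKKS18]. It has no potential, so we use a comparison principle for (2).

**Theorem 4.** *For every prior and every $t\ge1$, the Bayesian dynamics with one meeting per round satisfies the following.*

*(a)* $\ \mathbf E|x(t)-x^*|_\infty\le32\sqrt{\ln n}/(\rho\sqrt t)$.

*(b) For $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\max_i\sum_{\tau<t}(x_i(\tau)-x_i^*)^2\le\frac{64}\rho\ln\frac{n(t+1)}\beta .$$

*(c) If the agents are graph aware,* $\ \mathbf E|x(t)-x^*|_\infty\le\exp\big(1-c\rho\min\{p,\rho^2\}\,t/\ln n\big)$.

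The order $\rho^{-1}\log t$ in (b) is optimal among all protocols (Remark 1). We do not claim that the exponent in (c) is optimal. The dependence on $\rho$ in (a) is worse than (b) suggests, and this loss is real.

**Theorem 5.** *For all $n\ge16$, $\rho\le1/4$ and $t\ge1$, there are a prior and side information for which the Bayesian dynamics has $\mathbf E|x(t)-x^*|_\infty\ge c\min\{1,\sqrt{\ln n}/(\rho\sqrt t)\}$.*

## 3 The Convergence Rate of Bayesian Play

We first describe the idea. Two quantities can only decrease: the potential gap and the players' uncertainty about $x^*$. Far from equilibrium, the feedback has large covariance with the unknown part of $x^*$. If the feedback differs much from the previous round's, smoothness shows that the potential has just dropped. If it differs little, then the large covariance forces a large revision of beliefs. Balancing the two effects gives the square root in Theorem 1.

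For random profiles write $\langle u,v\rangle=\mathbf E[u\cdot v]$ and $\|u\|^2=\langle u,u\rangle$. Let $H_t$ be the subspace of profiles whose $i$-th component is $\mathcal F_i^t$-measurable for each $i$. These subspaces increase. The projection of $x^*$ onto $H_t$ is $m(t)$, with $m_i(t)=\mathbf E[x_i^*\mid\mathcal F_i^t]\in K_i$. Define

$$e_t=\|x^*-m(t)\|,\qquad\Delta_t=\|m(t+1)-m(t)\|,\qquad a_t=\delta_{t-1}-\delta_t,\qquad\Psi_t=\delta_t+\tfrac\mu2e_{t+1}^2 .$$

Then $\Delta_t^2=e_t^2-e_{t+1}^2$ and $e_{t+1}\le e_t\le\|x(t)-x^*\|$.

**Lemma 1.** *For all $t\ge1$ we have $a_t\ge0$ and*

$$\Psi_t\le\big(\sqrt{2La_t}+\sigma_{t-1}+\sigma_t\big)\,\Delta_t .$$

*Proof.* The best response condition gives

$$\langle g(t),u-x(t)\rangle\ge0\qquad\text{for all feasible }u\in H_t. \tag{3}$$

Every convex function with $L$-Lipschitz gradient satisfies [Nes04, Theorem 2.1.5]

$$\Phi(u)\ge\Phi(x)+\nabla\Phi(x)\cdot(u-x)+\tfrac1{2L}|\nabla\Phi(u)-\nabla\Phi(x)|^2 .$$

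Take $x=x(t)$ and $u=x(t-1)$, take expectations, and use (3). This gives $\|g(t)-g(t-1)\|^2\le2La_t$. Hence $a_t\ge0$ and

$$\|\hat g(t)-\hat g(t-1)\|\le\sqrt{2La_t}+\sigma_{t-1}+\sigma_t. \tag{4}$$

Next,

$$\begin{aligned}
\Psi_t&\le\langle g(t),x(t)-x^*\rangle&&\text{by strong convexity}\\
&\le\langle g(t),m(t)-x^*\rangle&&\text{by (3) with }u=m(t)\\
&=\langle\hat g(t),m(t)-x^*\rangle&&\text{as }m(t)-x^*\text{ is }\mathcal G^t\text{-measurable}\\
&=\langle\hat g(t),m(t)-m(t+1)\rangle&&\text{as }\hat g(t)\in H_{t+1}\\
&=\langle\hat g(t)-\hat g(t-1),m(t)-m(t+1)\rangle&&\text{as }\hat g(t-1)\in H_t .
\end{aligned}$$

Cauchy–Schwarz and (4) complete the proof. ∎

*Proof of Theorem 1.* We bound $\delta_T$. Lemma 1 and the AM–GM inequality give

$$t\delta_t\le\tfrac14t^2a_t+2L\Delta_t^2+2\sigma t\Delta_t .$$

Sum over $1\le t\le T$. We have $\sum\Delta_t^2\le R^2$, and hence $\sum t\Delta_t\le T^{3/2}R$. Summation by parts gives

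$$\sum_{t=1}^Tt^2a_t=\sum_{t=0}^{T-1}(2t+1)\delta_t-T^2\delta_T\le\delta_0+3\sum_{t=1}^Tt\delta_t-T^2\delta_T .$$

Therefore $T^2\delta_T\le\delta_0+8LR^2+8\sigma T^{3/2}R$, which is the first bound.

Now let $\mu>0$ and $\kappa=L/\mu\ge1$. Put $\Gamma_t=\Psi_{t-1}-\Psi_t=a_t+\frac\mu2\Delta_t^2\ge0$. Lemma 1 and AM–GM give

$$\Psi_t\le\sqrt\kappa\,\Gamma_t+2\sigma\sqrt{2\Gamma_t/\mu}.$$

There are two kinds of rounds.

- If $\Psi_t\le2\sqrt\kappa\,\Gamma_t$, then $\Psi_t\le\Psi_{t-1}/(1+\frac1{2\sqrt\kappa})\le e^{-2/(5\sqrt\kappa)}\Psi_{t-1}$.
- Otherwise $\Psi_t^2\le32\sigma^2\Gamma_t/\mu$ and $\Psi_{t-1}\le\frac32\Psi_t$. Hence $1/\Psi_t-1/\Psi_{t-1}\ge\mu/(48\sigma^2)$.

One kind accounts for at least $T/2$ rounds, and $\Psi_t$ never increases. So $\Psi_T\le\Psi_0e^{-T/(5\sqrt\kappa)}$ or $\Psi_T\le96\sigma^2/(\mu T)$. Finally $\delta_T\le\Psi_T$, and $\Psi_0\le2\delta_0$ by strong convexity. ∎

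## 4 Bayesian Dynamics on Undirected Networks

Let $d_i=\sum_jw_{ij}=1/\alpha_i-1\le1/\rho-1$, so that $w_{ij}=d_ip_{ij}$. Double sums run over ordered pairs with $p_{ij}>0$. The potential is

$$\Phi(x)=\tfrac12\sum_i(x_i-s_i)^2+\tfrac14\sum_{i,j}w_{ij}(x_i-x_j)^2 .$$

Its Hessian $Q$ is the identity plus the graph Laplacian, so we may take $\mu=1$ and $L=2/\rho$. Since $\nabla_i\Phi(x)=(x_i-B(x)_i)/\alpha_i$ and agent $i$ knows $\alpha_i$, equation (2) says that

$$g(t)\perp H_t. \tag{5}$$

By (5) and convexity, $\delta_t\le\mathbf E\Phi(x(t))\le\mathbf E\Phi(\frac12\mathbf 1)\le n/8$. By strong convexity, $\mathrm{err}(t)\le2\delta_t/n$.

*Proof of Theorem 2(a).* Let $b_i$ be the average opinion that $i$ hears in round $t$, and put $\hat g_i(t)=x_i(t)-s_i+d_i(x_i(t)-b_i)$. This estimate is unbiased, and

$$\sigma_t^2\le\frac1k\mathbf E\sum_{i,j}d_iw_{ij}(x_i(t)-x_j(t))^2\le\frac{4\,\mathbf E\Phi(x(t))}{k\rho}\le\frac n{2k\rho}.$$

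The second bound of Theorem 1 gives the claim. ∎

A graph aware agent could form a better estimate, whose variance is paid for by recent decreases of the potential. This estimate appears only in the analysis. Let

$$f_{ij}(t)=x_i(t)-x_j(t),\qquad\chi_{ij}(t)=\frac p{p_{ij}}\mathbf 1[W_i^t=j].$$

Given $\mathcal G^t$, the variable $\chi_{ij}(t)\in[0,1]$ has mean $p$ and variance at most $p(1-p)$. Starting from $M_{ij}(0)=0$, and writing $W=W_i^t$, define

$$\begin{aligned}
M_{ij}(t+1)&=M_{ij}(t)+\chi_{ij}(t)\big(f_{ij}(t)-M_{ij}(t)\big),\\
\hat g_i(t)&=x_i(t)-s_i+\sum_jw_{ij}M_{ij}(t)+d_i\big(f_{iW}(t)-M_{iW}(t)\big).
\end{aligned}\tag{6}$$

Agent $i$ can compute $\hat g_i(t)$ after round $t$, and it is unbiased.

**Lemma 2.** *For the estimate (6) there are numbers $Z_t\ge0$ with $Z_0\le3n$ such that*

$$\sigma_t^2\le2Z_t/\rho\qquad\text{and}\qquad Z_t\le(1-p/2)Z_{t-1}+24a_t .$$

*Proof.* Let $\bar x(0)=\frac12\mathbf 1$ and $\bar x(t+1)=(1-p)\bar x(t)+px(t)$. Put $z(t)=x(t)-\bar x(t)\in H_t$ and $U_t=\langle z(t),Qz(t)\rangle$. Then

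$$z(t)=\big(x(t)-x(t-1)\big)+(1-p)z(t-1).$$

By (5), the vector $Q(x(t)-x(t-1))=g(t)-g(t-1)$ is orthogonal to $z(t-1)$. Expanding $\Phi$ around $x(t)$ and using (5) again gives $\langle x(t)-x(t-1),Q(x(t)-x(t-1))\rangle=2a_t$. Thus

$$U_t=(1-p)^2U_{t-1}+2a_t .$$

The same expansion gives $U_0=2\mathbf E[\Phi(\bar x(0))-\Phi(x(0))]\le n/4$.

Let $N_{ij}=M_{ij}-(\bar x_i-\bar x_j)$, so that $f_{ij}-M_{ij}=z_i-z_j-N_{ij}$. With the right side evaluated at time $t$,

$$N_{ij}(t+1)=(1-p)N_{ij}+(\chi_{ij}-p)(z_i-z_j-N_{ij}).$$

Using $(u-v)^2\le3u^2+\frac32v^2$, we obtain

$$\mathbf E[N_{ij}(t+1)^2\mid\mathcal G^t]\le(1-p/2)N_{ij}^2+3p(z_i-z_j)^2 .$$

Put $V_t=\mathbf E\sum_{i,j}w_{ij}N_{ij}(t)^2$, so that $V_0=0$. Since $\mathbf E\sum_{i,j}w_{ij}(z_i-z_j)^2\le2U_t$, we have $V_{t+1}\le(1-p/2)V_t+6pU_t$. Hence $Z_t=V_t+12U_t$ satisfies the stated recursion and $Z_0\le3n$. Finally,

$$\sigma_t^2\le\frac1\rho\mathbf E\sum_{i,j}w_{ij}(f_{ij}-M_{ij})^2\le\frac{4U_t+2V_t}\rho\le\frac{2Z_t}\rho .\qquad∎$$

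*Proof of Theorem 2(b).* Let $\Lambda_t=\Psi_t+Z_t/48$, so that $\Lambda_0\le n$. By Lemma 2,

$$D_t:=\Lambda_{t-1}-\Lambda_t\ge\tfrac12a_t+\tfrac12\Delta_t^2+\tfrac p{96}Z_{t-1}.$$

So $a_t$ and $\Delta_t^2$ are at most $2D_t$. Both $Z_{t-1}$ and $Z_t$ are at most $Z_{t-1}+24a_t\le96D_t/p$. Lemma 1 now gives

$$\Psi_t\le\Big(\sqrt{8D_t/\rho}+2\sqrt{192D_t/(p\rho)}\Big)\sqrt{2D_t}\le\frac{44D_t}{\sqrt{p\rho}} .$$

Therefore $\Lambda_t\le46D_t/\gamma$, which implies $\Lambda_t\le ne^{-\gamma t/47}$.

To gain the factor $1+\rho t$, apply Theorem 1 to the rounds from $t_0=\lfloor t/2\rfloor$ on. In these rounds we may take $\sigma^2=96\Lambda_{t_0}/\rho$, and so

$$\delta_t\le\Lambda_{t_0}\min\Big\{1,\ 2e^{-\sqrt\rho\,t/16}+\frac C{\rho t}\Big\}\le\frac{C'\Lambda_{t_0}}{1+\rho t}.\qquad∎$$

## 5 Lower Bounds for All Protocols

We prove Theorem 3 with three examples of one form. Take a $D$-regular graph and $r>0$ with $Dr\le1/2$. At each vertex $v$ place two twin agents, a first and a second, with internal opinion $s_v$ and self-confidence $\rho$. An agent meets the corresponding agent of each adjacent vertex with probability $r$, and otherwise meets her twin. The instance is undirected. Twins agree at equilibrium, and

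$$(1+D\omega)x_v^*=s_v+\omega\sum_{u\sim v}x_u^*,\qquad\omega=(1-\rho)r/\rho. \tag{7}$$

**An unknown weight.** Take a single edge with internal opinions $0$ and $1$. Let $r=\rho\theta$, where $\theta\in[1,2]$ has density $2\sin^2(\pi\theta)$. The two equilibrium opinions are $\varphi(\theta)=\omega/(1+2\omega)$ and $1-\varphi(\theta)$, and $\varphi'\ge3/100$.

We use the van Trees inequality [GL95]. It applies to a smooth prior density that vanishes at its endpoints and has Fisher information $\mathcal I_0$, and to data with a smooth likelihood and Fisher information at most $\mathcal I$. It states that every estimator of $\varphi(\theta)$ has mean squared error at least $(\mathbf E\varphi')^2/(\mathcal I_0+\mathcal I)$.

Here $\mathcal I_0=4\pi^2$. The only data are the $4kt$ earlier meetings, each with information $\rho^2/(r(1-r))\le2\rho$. Hence

$$\mathrm{err}(t)\ge\frac c{1+k\rho t}. \tag{8}$$

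**Distant opinions.** Take a cycle and $r\in[\rho,1/4]$, so that $\omega\ge3/4$. The solution of (7) is

$$x_v^*=\frac{1-\lambda}{1+\lambda}\sum_{j\in\mathbb Z}\lambda^{|j|}s_{v+j},$$

where $\lambda\in(0,1)$ solves $\omega(1-\lambda)^2=\lambda$. Let $\eta=1-\lambda$. Then $\eta\le\min\{2/3,\omega^{-1/2}\}$, and so $\lambda\ge e^{-2\eta}$. Build the cycle from blocks of $\ell=\lceil1/\eta\rceil$ consecutive vertices, with total length above $2t+2\ell$. Each block receives an independent fair bit as its internal opinion.

Fix an agent. Let $X$ be the largest distance from which a chain of meetings reaches her before round $t$. Tracing such chains backwards in time, each end of the reached interval moves at most one step per round. When $k=1$ it moves with probability at most $2r$. So $X\le t$ always, and $\mathbf EX\le4rt$ if $k=1$ or $r=1/4$.

Condition on the meetings. Some whole block lies at offsets between $X+1$ and $X+2\ell$, and the agent's opinion does not depend on its bit. The coefficient of this bit in her equilibrium opinion is at least $\frac12\ell\eta\lambda^{X+2\ell}\ge\frac12e^{-8-2\eta X}$. By Jensen's inequality, if $k=1$ or $r=1/4$,

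$$\mathrm{err}(t)\ge c\,\mathbf Ee^{-4\eta X}\ge ce^{-16\eta rt}\ge ce^{-19\sqrt{r\rho}\,t}. \tag{9}$$

With $r=1/4$, the larger of (8) and (9) proves part (a). With $r=p$, inequality (9) proves part (b) when $p\ge\rho$.

**Neighbors never met.** Suppose $p<\rho$. Let $r=\max\{p,\min\{\rho,1/t\}\}$ and $D=\lceil\rho/r\rceil$. Then $Dr\le2\rho$ and $3/4\le D\omega\le2$. Take a $D$-regular graph of girth above $t+1$, which exists by [ES63], and let the $s_v$ be independent fair bits.

By (7), the bit of a neighbor $u$ has coefficient at least $\omega/(1+D\omega)^2\ge\omega/9$ in $x_v^*$. By the girth condition, it reaches $v$ in time only if an agent at $v$ meets an agent at $u$. No such meeting occurs with probability $(1-r)^{2t}\ge e^{-4rt}$. Adding the variances of the unseen bits gives

$$\mathrm{err}(t)\ge\frac{D\omega^2}{324}e^{-4rt}\ge c\,\frac r\rho\,e^{-4rt}\ge\frac{c'e^{-4pt}}{1+\rho t},$$

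since $r/\rho\ge1/(1+\rho t)$ and $rt\le pt+1$. This completes the proof of Theorem 3. ∎

*Remark 1.* The prior behind (8) does not depend on $t$. Summing (8) with $k=1$ shows that every protocol accumulates expected squared error $\Omega(\rho^{-1}\log(1+\rho t))$ per agent.

## 6 Bayesian Dynamics on Directed Networks

The idea is that each agent's past opinions already encode an approximate equilibrium. A slightly concave transform of them, averaged over time, nearly satisfies $u\ge B(u)$. Any such profile known to the agents nearly bounds both $x^*$ and $x(t)$ from above.

Agent $i$'s observed residual in round $\tau$ is

$$r_i(\tau)=x_i(\tau)-(1-\alpha_i)x_{W_i^\tau}(\tau)-\alpha_is_i\in[-1,1].$$

Given $\mathcal G^\tau$, it has mean $\bar r_i(\tau)=x_i(\tau)-B(x(\tau))_i$ and second moment $v_i(\tau)$. By convexity $v_i(\tau)\le C_i(x(\tau))$, where

$$C_i(x)=\sum_jA_{ij}(x_i-x_j)^2+\alpha_i(x_i-s_i)^2 .$$

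Let $\psi(u)=u(1-u)$, applied coordinatewise to vectors. Expand $\psi(x_j)$ and $\psi(s_i)\ge0$ around $x_i$, and average with weights $A_{ij}$ and $\alpha_i$. This gives

$$(A\psi(x))_i-\psi(x_i)\le-(1-2x_i)\big(x_i-B(x)_i\big)-C_i(x). \tag{10}$$

**Lemma 3.** *Let $h(\tau)\in[-\frac12,\frac12]$ be $\mathcal F_i^\tau$-measurable, and let $S=\sum_{\tau<t}\big(h(\tau)\bar r_i(\tau)-2h(\tau)^2v_i(\tau)\big)$. Then $\mathbf Ee^{S/2}\le1$.*

*Proof.* Let $X=\prod_{\tau<t}(1+h(\tau)r_i(\tau))$. By (2), the $r_i(\tau)$ are martingale differences in agent $i$'s filtration, so $\mathbf EX=1$. For $|u|\le\frac12$ we have $(1+u)^{-1}\le1-u+2u^2$, and hence

$$\mathbf E\big[(1+hr_i)^{-1}\mid\mathcal G^\tau\big]\le\exp(-h\bar r_i+2h^2v_i).$$

It follows that $\mathbf E[e^S/X]\le1$. Now apply Cauchy–Schwarz. ∎

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We need a high moment because the unknown weights may be correlated with the neighbors' errors.

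**Lemma 4.** *Let $q\ge2\ln n/\rho$. Let $u\in H_t$ be bounded, with $\|(B(u)_i-u_i)_+\|_q\le\varepsilon$ for all $i$. Then both $z=x(t)$ and $z=x^*$ satisfy*

$$\big\|\max_i(z_i-u_i)_+\big\|_q\le4\varepsilon/\rho .$$

*The same holds with negative parts in place of positive parts.*

*Proof.* The difference $z_i-u_i$ equals $(A(z-u))_i+B(u)_i-u_i$ when $z=x^*$. It equals the conditional expectation of this expression given $\mathcal F_i^t$ when $z=x(t)$. With $X=\max_i(z_i-u_i)_+$, in both cases $\|(z_i-u_i)_+\|_q\le(1-\rho)\|X\|_q+\varepsilon$. Taking the maximum over $i$ costs a factor $n^{1/q}\le e^{\rho/2}$. Thus $\|X\|_q\le(1-\rho/2)\|X\|_q+2\varepsilon$. Negative parts are handled identically. ∎

*Proof of Theorem 4(a).* Let $\lambda=16\sqrt{\ln n}/(\rho\sqrt t)$. We may assume $\lambda\le1$. Put

$$\bar x=\frac1t\sum_{\tau<t}x(\tau),\qquad u=\bar x+\frac\lambda t\sum_{\tau<t}\psi(x(\tau)).$$

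Fix $i$ and let $h(\tau)=-\frac\lambda8\big(1+\lambda(1-2x_i(\tau))\big)$, so that $2h^2\le\lambda^2/8$. By (10),

$$\frac{\lambda t}8\big(B(u)_i-u_i\big)\le\sum_{\tau<t}\Big(h\bar r_i-\frac{\lambda^2}8v_i\Big)\le S .$$

Take $q=2\ln n/\rho$. Since $a_+^q\le(q/e)^qe^a$ for all real $a$, Lemma 3 gives $\|S_+\|_q\le q$. So Lemma 4 applies with $\varepsilon=8q/(\lambda t)$, for which $4\varepsilon/\rho=\lambda/4$.

As $u_i\le\bar x_i+\lambda/4$, we get $\mathbf E\max_i(z_i-\bar x_i)_+\le\lambda/2$ for $z=x(t)$ and for $z=x^*$. The symmetry $(x,s)\mapsto(1-x,1-s)$ gives the same bound for negative parts. Adding the four bounds yields $\mathbf E|x(t)-x^*|_\infty\le2\lambda$. ∎

*Proof of Theorem 4(b).* Let $y(\tau)=x(\tau)-x^*$, $Y_i=\sum_{\tau<t}y_i(\tau)^2$ and $\ell=\ln(n(t+1)/\beta)\ge1$. Apply Lemma 3 with $h(\tau)=(x_i(\tau)-b)/8$, for every $i$ and every $b\in\{0,\frac1t,\dots,1\}$. With probability at least $1-\beta$, all the resulting sums $S$ are at most $2\ell$. Replacing the nearest $b$ by $x_i^*$ changes $S$ by at most $1$. On this event, for all $i$,

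$$\sum_{\tau<t}\big(2y_i\bar r_i-\tfrac12y_i^2v_i\big)\le16(2\ell+1)\le48\ell .$$

Let $\mathcal E_i=\sum_jA_{ij}(y_i-y_j)^2+\alpha_iy_i^2$. Since $\bar r=y-Ay$, we have $2y_i\bar r_i=\mathcal E_i+y_i^2-\sum_jA_{ij}y_j^2$. Also $v_i\le2C_i(x^*)+2\mathcal E_i$ and $y_i^2\le1$. Therefore

$$Y_i-(AY)_i\le C_i(x^*)\,|Y|_\infty+48\ell .$$

Multiply by the nonnegative matrix $(\mathrm{Id}-A)^{-1}$, whose row sums are at most $1/\rho$. By (10) at $x^*$, this matrix maps the vector $(C_i(x^*))_i$ to a vector bounded by $\psi(x^*)\le\frac14$. Hence $|Y|_\infty\le\frac14|Y|_\infty+48\ell/\rho$, as required. ∎

Theorem 4(c) is proved in Appendix A and Theorem 5 in Appendix B.

## A Exponential Convergence on Directed Networks

*Proof of Theorem 4(c).* Set

$$q=\frac{4\ln n}\rho,\qquad J=\Big\lceil\frac{(480e)^2q}{\rho^2}\Big\rceil,\qquad\nu=\min\Big\{\frac1J,\frac p{2q}\Big\},\qquad b_t=e^{1-\nu t}.$$

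With $y(t)=x(t)-x^*$, we show by induction that $\|\,|y(t)|_\infty\|_q\le b_t$. This is trivial for $t\le J$, so let $t>J$.

Use the definitions (6), which do not require symmetry. Put $\hat r_i=\alpha_i\hat g_i$ and $f_{ij}^*=x_i^*-x_j^*$. Then $\mathbf E[\hat r_i(\tau)\mid\mathcal G^\tau]=\bar r_i(\tau)$. Subtracting the equilibrium equation gives

$$|\hat r_i|\le2|y|_\infty+2\max_{j:\,p_{ij}>0}|M_{ij}-f_{ij}^*| .$$

Fix $i,j$ and let $F_\tau=\mathbf E\big[\mathbf 1[p_{ij}>0]\,|M_{ij}(\tau)-f_{ij}^*|^q\big]$. We have $F_0\le1$. By convexity and the induction hypothesis, $F_{\tau+1}\le(1-p)F_\tau+p(2b_\tau)^q$ for $\tau<t$. Since $q\nu\le p/2$, it follows that $F_\tau\le2(2b_\tau)^q$. As $(2n)^{1/q}\le2$, we obtain $\|\hat r_i(\tau)\|_q\le10b_\tau$ for $\tau<t$.

The $\hat r_i(\tau)$ are martingale differences in agent $i$'s filtration, and the $\hat r_i(\tau)-\bar r_i(\tau)$ are martingale differences in $(\mathcal G^\tau)$. For $q\ge2$, martingale differences $X_\tau$ satisfy $\|\sum X_\tau\|_q^2\le(q-1)\sum\|X_\tau\|_q^2$ [Rio09]. Let $u$ be the average of $x(t-J),\dots,x(t-1)$. Applying the inequality to both sequences,

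$$\|B(u)_i-u_i\|_q=\frac1J\Big\|\sum_{\tau=t-J}^{t-1}\bar r_i(\tau)\Big\|_q\le30\sqrt{q/J}\;b_{t-J}\le30e\sqrt{q/J}\;b_t .$$

The four bounds of Lemma 4 add up to $\|\,|y(t)|_\infty\|_q\le\frac{16}\rho\cdot30e\sqrt{q/J}\,b_t\le b_t$. ∎

## B Lower Bound for Bayesian Dynamics on Directed Networks

We arrange that each agent suspects that the neighbor she follows received a higher message than she did. A very unlikely state then affects everybody.

*Proof of Theorem 5.* Let

$$\varepsilon=\min\Big\{\frac14,\frac{\sqrt{\ln n}}{7\rho\sqrt t}\Big\},\qquad K=\lceil1/\rho\rceil,\qquad\lambda=\frac2{n-6}\le n^{-1/2}.$$

The state $\theta$ is *low* ($\frac12$) or *high* ($\frac12+\varepsilon$) with equal probability. There are three groups of agents.

- Two *stubborn* agents have $\alpha=1$ and internal opinions $0$ and $1$. They meet each other.
- Two *experts* meet each other with probability $1-\rho$. Each meets the stubborn agent with opinion $1$ with probability $\rho\theta$, and the other stubborn agent with the remaining probability.
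- The other $n-4$ agents form the *crowd*. A uniformly random ordered pair of them are the *leaders*. Each crowd agent meets the first expert with probability $\rho$ and her *target* otherwise. The first leader's target is the second leader, and everyone else's target is the first leader.

Experts and crowd agents have $\alpha=\rho$ and $s=0$. With $b=(1-\rho)/(2-\rho)\ge3/7$, their equilibrium opinions are $b\theta$ and $b^2\theta$ respectively.

After each round, announce publicly whom the experts met and which crowd agents met the first expert. Let $\mathcal H^\tau$ be this public history before round $\tau$. By induction, nobody knows more than $\mathcal H^\tau$ in a round $\tau<t$. Indeed, the opinions $b\,\mathbf E[\theta\mid\mathcal H^\tau]$ and $b^2\mathbf E[\theta\mid\mathcal H^\tau]$ then solve (2), so hearing them reveals nothing beyond the announcement.

Draw a *level* $\ell$, independently of the leaders and the meetings given $\theta$. If $\theta$ is high, $\ell=K$. If $\theta$ is low, $\ell\in\{0,\dots,K-1\}$ with probability proportional to $\lambda^\ell$. Just before round $t$, privately tell the experts $\theta$, send the message $\ell+1$ to the leaders, and send $\ell$ to the rest of the crowd. The experts now express $b\theta$.

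Let $\pi_j=\mathbf P[\ell=j\mid\mathcal H^t]$, with $\pi_{-1}=\pi_{K+1}=0$. A crowd agent with message $j$ is a non-leader with posterior probability

$$\nu_j=\frac{\pi_j}{\pi_j+\lambda\pi_{j-1}} .$$

In that case her target has message $j+1$, and otherwise her target has message $j$. Let $h_j$ be her posterior probability of the high state, and let $\zeta=(1-\rho)^2$. The opinions $b^2(\frac12+\varepsilon f_j)$ solve (2) when

$$f_j=\zeta\big(\nu_jf_{j+1}+(1-\nu_j)f_j\big)+(1-\zeta)h_j,\qquad0\le j\le K+1 .$$

This triangular system has a solution in $[0,1]$, and $f_{K+1}=1$ because $\nu_{K+1}=0$ and $h_{K+1}=1$. Whenever $\nu_j\ge\frac12$, it gives $f_j\ge\frac\zeta{2-\zeta}f_{j+1}\ge\zeta^2f_{j+1}$.

By construction $\nu_j\ge\frac12$ for $j<K$. Also $\nu_K\ge\frac12$ provided that the likelihood ratio $X$ of low to high, given $\mathcal H^t$, is at most $\lambda^{-K}$. Only the $2t$ meetings of the experts contribute to $X$, so

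$$\mathbf E[X\mid\text{low}]=\Big(1+\frac{\rho\varepsilon^2}{1/4-\varepsilon^2}\Big)^{2t}\le e^{12\rho\varepsilon^2t}\le n^{1/(4\rho)} .$$

Since $\lambda^{-K}\ge n^{1/(2\rho)}$, Markov's inequality gives $\mathbf P[X>\lambda^{-K}\mid\text{low}]\le1/16$.

Thus with probability at least $15/32$, the state is low and $f_j\ge\zeta^{2(K+1)}\ge(3/4)^{24}$ for every $j$. On this event every crowd agent is at distance at least $c\varepsilon$ from her equilibrium opinion $b^2/2$. ∎
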